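# Online Traveling Salesman Problems with Service Flexibility: Beating the Ratio 2 by Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online Traveling Salesman Problem (TSP) with Flexible Service, requests appear over time in a geodesic metric space, and each may be served or left unserved at a penalty. The goal is to minimize the time of the server's final return to the origin plus the penalties paid. Decisions on a request may be postponed. Jaillet and Lu gave a 2.28-competitive algorithm for this problem, and later a 2-competitive one, which is best possible among deterministic algorithms.

We show that randomization does better. For an absolute constant ε > 0, we give a randomized algorithm that is (2 − ε)-competitive against an oblivious adversary on every geodesic metric space. The constant is very small, and the algorithm solves NP-hard subproblems exactly.

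We also obtain two deterministic results. The first is an optimal 2-competitive algorithm when a quota known in advance must be met as well, improving the ratio 7/3. The second is a polynomial-time (1 + ρ)-competitive algorithm for the problem without quota, given a polynomial-time ρ-approximation for the prize-collecting stroll problem.

## 1 Introduction

An online server that may decline requests faces two uncertainties. It does not know which route will turn out to be short, and it does not know whether a trip will be worth making at all. Either one forces a deterministic algorithm to lose a factor 2. This paper shows that a randomized server can overcome both at once.

### 1.1 Context and Definitions

Let (M, d) be a metric space with origin o, and write |x| = d(o, x). As usual in online routing, the space is geodesic: any two points are joined by a shortest path, and the server can stop or turn anywhere.

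**The TSP with Flexible Service**

> **Instance:** Finitely many requests (lᵢ, rᵢ, pᵢ), with location lᵢ ∈ M, release date rᵢ ≥ 0 and penalty pᵢ ≥ 0. The server starts at o at time 0 and moves at speed at most 1. It may serve request i when it is at lᵢ at a time t ≥ rᵢ.
>
> **Online version:** Request i becomes known at time rᵢ. The number of requests is unknown, and no acceptance or rejection has to be announced.
>
> **Objective:** Minimize the makespan plus the penalties of the unserved requests. The makespan is the earliest time after which the server stays at o and serves nothing more.

Let OPT be the offline optimum. A randomized algorithm is *c-competitive* if its expected cost is at most c·OPT on every instance fixed in advance.

### 1.2 Our Contributions

Our main result, Theorem 3, is a randomized (2 − ε)-competitive algorithm, where ε > 0 depends neither on the space nor on the number of requests. Like the algorithms of [10, 11] for general spaces, it has access to exact offline solutions. We make no attempt to optimize ε.

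The algorithm chooses at random between two others. The first never pays more than 2·OPT, and does better in expectation when an optimal solution pays a noticeable share of its cost in penalties. The second handles the remaining instances, mainly by guessing the direction in which its next tour should leave the origin. With a tolerance δ, a correct guess contributes an expected gain proportional to δ, while wrong guesses contribute an expected loss proportional to δ².

The two deterministic results, for a known quota and for polynomial time, are Theorems 4 and 5.

### 1.3 Literature Review

Ausiello et al. [5] show that the deterministic ratio of the online TSP without penalties is 2 on general spaces. Ascheuer et al. [3] obtain the same ratio with their algorithm Smartstart, and a ratio of about 2.65 in polynomial time. Chen et al. [8] study randomized algorithms on the line, without penalties, and suggest extending them to general spaces.

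Jaillet and Lu [10] introduce the problem studied here. They prove a deterministic lower bound of 2 on the half-line and an upper bound of about 2.28 on general spaces. They also obtain 1.5ρ + 1 in polynomial time from a ρ-approximation of the offline problem. In [11] they reach the ratio 2 on general spaces, the best bound we know of. Ausiello, Bonifaci and Laura [4] add a quota and prove an upper bound of 7/3 and a lower bound of 2.

We borrow several ideas:

- Waiting until a tour is short compared with the current time comes from [3].
- Choosing between returning home and ignoring a new request comes from [5].
- The failure test of Section 3 is essentially the test of [10] for whether a new request enters the optimum.
- Randomly shifted geometric scales are standard (see [12]), as is the rescaling of penalties (see [2]).
- Lemma 2 uses penalty budgets in the spirit of [9], and charges vertices with their parent edges as in [6].

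**Outline:** Section 2 presents the basic tool. Section 3 treats instances with large optimal penalties, and Section 4 proves the main result. Section 5 contains the deterministic results, and Section 6 concludes.

## 2 Sweeps and Residual Cost

Let Iₜ be the set of requests released by time t, and p(>t) the total penalty of those released later. Our servers serve only the requests assigned to their current route.

They plan with *working penalties* πᵢ ≥ pᵢ, which never increase over time. Outside Section 4 we take π = p. For a server at the origin at time t, define:

- V(t), the minimum over closed tours through requests of Iₜ of the tour length plus the working penalty of the requests of Iₜ that would remain unserved;
- K(t), the makespan so far plus the working penalty of the unserved requests of Iₜ.

A *sweep* follows a tour attaining V(t). It is *useful* if t + V(t) < K(t).

The *projected cost* is the cost, under π and on the whole instance, of stopping after the current route. A useful sweep lowers the projected cost and serves a new request.

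When OPT = 0, all our algorithms have cost 0. Otherwise we scale the instance and fix an offline solution F with makespan T. Its rejected requests have working penalty at most P at all times, where T + P ≤ 1.

The *residual cost* R(t) is the minimum, over closed tours through requests of I₁, of the tour length plus the working penalty of all requests of the instance served neither by time t nor by the tour. It is nonincreasing, and F shows that R(t) ≤ 1. Shortcutting gives V(t) ≤ R(t).

**Lemma 1.**

(a) *Suppose the server is at the origin at a time t ≥ 1. Suppose that from then on it only performs useful sweeps, starting each as soon as possible and completing it. Then its cost is at most t + R(t).*

(b) *Suppose F serves a request released after s, and at time e the unserved requests of Iₛ have working penalty λ. Then R(e) ≤ λ + 2(T − s) + P, by a tour through requests served by F. The same holds with "at or after s" and the requests released strictly before s.*

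(c) *Let a sweep start at s ≤ 1 with V(s) ≤ s and be completed at e. If F serves a request released after s, then e + R(e) ≤ 2T + P. Otherwise both the projected cost and e + R(e) are at most s + 1. In either case e + R(e) ≤ 2.*

*Proof.* (a) Whether or not the sweep at time t is useful, the projected cost is then at most t + V(t) + π(>t) ≤ t + R(t). It never increases afterwards.

(b) Go directly to the first such request on F and follow F from there. Since F reaches this request no earlier than s, both legs have length at most T − s.

(c) We have e + λ ≤ s + V(s) ≤ 2s, so (b) gives the first claim. In the second case F shows that V(s) + π(>s) ≤ 1. □

## 3 Instances with Large Optimal Penalties

Let C(t) be the offline optimum for Iₜ.

**Algorithm Early**

> 0. Draw U uniformly from [0, 1). The *trial times* are 4^(j+U), j ∈ ℤ.
> 1. At the origin at time t, start a useful sweep if C(t) ≤ t (a *regular* sweep), or if t is a trial time and t < C(t) ≤ 2t (a *trial*).
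> 2. A trial started at s *fails* at the first time t before its end at which C(t) < C(s) + p(Iₜ∖Iₛ). If then 2t − s ≤ C(t), return directly to the origin. In all other cases, complete the sweep.

**Theorem 1.** *Early always pays at most 2·OPT. If some optimal solution pays at least κ·OPT in penalties, where 0 < κ ≤ 1, its expected cost is at most (2 − κ²/24)·OPT.*

*Proof.* Let F be optimal, with T + P = 1. The function C(t) + p(>t) is nonincreasing, and a trial fails when it drops. It equals 1 once all requests served by F are released. So a failure at time t implies that F serves a request released at or after t, and in particular t ≤ T.

No trial starts from time 1 on, and every direct return ends by time C(t) ≤ 1. By Lemma 1(a) and (c), the cost is at most 2 unless the server is at time 1 on a trial that runs from s to e > 1. There are then two cases.

1. The trial never fails. Then C(s) + p(>s) = 1, so e + R(e) ≤ s + V(s) + p(>s) ≤ 2.
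2. It fails at time t and is completed. Let λ be the penalty it leaves among requests released before t. Then e + λ ≤ s + C(t−) ≤ s + C(t) < 2t. Lemma 1(b) gives e + R(e) ≤ 2T + P ≤ 2.

This proves the first claim.

Now let P ≥ κ. With probability at least κ/(4 ln 4) ≥ κ/6, some trial time t₀ lies in [1 − κ/2, 1 − κ/4]. Then t₀ > T, so the projected cost never increases after t₀. Also C(t₀) ≤ 2t₀, and all earlier trials end by time 3t₀/4.

If the server is at the origin at t₀, its cost is at most t₀ + V(t₀) + p(>t₀) ≤ 2 − κ/4.

Otherwise it is on a regular sweep from s < t₀ to e > t₀. If F serves nothing released after s, Lemma 1(c) bounds the cost by s + 1 ≤ 2 − κ/4. In the remaining case, let t ≥ e be the first time at which a sweep starts or t ≥ 1. Then t ≤ e + κ/2. The tour of Lemma 1(b) is available at time t > T, so the cost is at most 2T + P + κ/2 ≤ 2 − κ/2.

Thus the server saves at least κ/4 with probability at least κ/6. □

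## 4 A (2 − ε)-Competitive Algorithm on a General Metric Space

### 4.1 Skipping Part of a Tour

We first show how to shorten a tour so that what is skipped is cheap to repair later. The sets S, L and N below will be the requests that the offline server serves soon, later and never. The online server does not know them.

**Lemma 2.** *Let o = v₀, v₁, …, vₙ, o be a tour of length ℓ through requests within distance Δ of o. Let k ≥ 1 be an integer and let ζ > 0. From the tour, its penalties, k and ζ, one can construct k closed tours with the following property.*

*Partition the requests into any sets S, L, N such that S lies on a path of length at most b from o. Then one of the k tours satisfies both of the following:*

(i) *its length is at most (1 − 1/(2k))ℓ + 2Δ;*

(ii) *apart from a set of penalty at most ζℓ, the requests of S that it misses can be connected to L ∪ {o} by edges of total length at most Δ + (80/k)(20b + p(N)/ζ).*

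*Proof.* **Weights.** Walk along the tour with a debt that starts at zero and grows by the distance traveled. On arrival, vⱼ pays μ(vⱼ) = min{debt, p(vⱼ)/ζ}. Call vⱼ *clear* if no debt remains.

The total weight is at most ℓ, and μ(N) ≤ p(N)/ζ. The requests that are not clear pay p(vⱼ)/ζ in full, so their total penalty is at most ζℓ. If vⱼ is clear and 1 ≤ i ≤ j, then

$$\text{length of the tour from } v_{i-1} \text{ to } v_j\;\le\;\mu(\{v_i,\dots,v_j\}).\tag{1}$$

**A short tree.** Let X maximize μ(X) − 20·mst(X ∪ {o}), where mst is the length of a minimum spanning tree. Comparing X with ∅ and with X ∪ S gives

$$\operatorname{mst}(X\cup\{o\})\le \ell/20,\qquad \mu(S\setminus X)\le 20b.$$

Call an interval J of consecutive requests *dense* if it meets X and μ(J∖X) ≤ μ(J)/40. Let Y be the set of last elements of dense intervals. A minimal family of dense intervals with the same union as all of them covers each request at most twice. So the part of this union outside X has weight at most ℓ/20.

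Connect each clear request of Y∖X backwards along the tour to the preceding element of X. For each element of X only the longest such path is needed. By (1), these paths have total length at most ℓ/20. We obtain a tree of length at most ℓ/10, rooted at o, that contains all clear requests of Y.

**The tours.** Cut the given tour into k arcs of equal length. This splits the requests into blocks B₁, …, Bₖ. Shortcutting past Bᵢ leaves a tour of length at most ℓ − ℓ/k + 2Δ. Add two copies of the parent edge of each tree vertex in Bᵢ. The result is connected and Eulerian, and gives the i-th tour.

For fewer than half of the blocks, these parent edges have total length above ℓ/(5k). All other blocks satisfy (i).

**Repair.** A clear request missed by the i-th tour lies in Bᵢ∖Y. Consider a maximal interval J ⊆ Bᵢ ∩ (S ∪ N) containing such a request, and let vⱼ be the last one. The initial part of J ending at vⱼ is not dense. By (1), the path from the predecessor of J to vⱼ therefore has length at most 40μ(J∖X).

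This predecessor belongs to L unless J starts the block, in which case we join it to o at cost at most Δ. Without these joining edges, the repairs for all blocks total at most 40(20b + p(N)/ζ). Fewer than half of the blocks need more than twice the average. Hence some block satisfies both (i) and (ii). □

### 4.2 Algorithm Probe

Fix a sufficiently small absolute constant θ > 0 and let η = θ³². The constants in O(·) and Ω(·) are absolute and independent of θ.

Let Ĉ(t) be the offline optimum for Iₜ under the *inflated* penalties pᵢ/η. It is a nondecreasing, right-continuous step function. Let Hₜ be a fixed solution attaining it. The requests of Iₜ that Hₜ rejects have true penalty at most ηĈ(t).

The *slack* at time t is Ĉ(t) − t. For a server at y, the *net slack* is Ĉ(t) − t − |y|.

Working penalties are initially the inflated ones. Unless told otherwise, the server obeys the following rule.

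**Basic rule**

> 1. At the origin at a time t with Ĉ(t) ≤ t, start a sweep if it is useful.
> 2. Abandon a sweep started at s at the first time t > s at which the slack is at least 3(t − s), and return directly to the origin.

Such a sweep has V(s) ≤ Ĉ(s) ≤ s, so it ends by time 2s.

Draw U uniformly from [0, 1). There is one *phase* for each scale h = η^(−j−U), j ∈ ℤ. It uses the lengths

$$b=\theta h,\quad a=\theta^3h,\quad \sigma=20a,\quad z_0=a/10,\quad \delta_1=\theta^{10}h,\quad \delta_2=\theta^{17}h.$$

Let W be the tour obtained by shortcutting Hₐ to the requests it serves within distance a of o. Its length satisfies |W| ≤ Ĉ(a).

**Algorithm Probe, phase h**

> 0. Draw t₀ uniformly from [h/4, h]. Independently choose an option: Guess(δ₂) with probability 1/4, Guess(δ₁) with probability θ¹⁴, Go with probability θ²⁶, and Skip otherwise.
> 1. *Skip only.* At time b, if the server is at o and Ĉ(b) ≤ h, pick uniformly one of the tours of Lemma 2 for H_b, with k = ⌊1/(5θ)⌋ and ζ = √η. Follow it if its length is at most Ĉ(b) − b.
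> 2. *Go and Guess only.* If Ĉ(a) ≤ h and |W| ≥ 10a, follow W from time 2a for |W| − 4a units of time, and return directly.
> 3. *All options.* At time t₀, after any action of the basic rule, set πᵢ = pᵢ for every present or future request with Ĉ(rᵢ) ≤ 10h.
> 4. *Go and Guess only.* At time t₀, call the corresponding subroutine, unless the trip of Step 2 is still in progress.

**Go subroutine**

> 1. If a sweep is in progress, complete it without abandoning it.
> 2. Otherwise, if the server is within σ of o and |Ĉ(t₀) − t₀| ≤ 3σ, *launch* the following route: return to o and traverse H_{t₀} without waiting.

**Guess(δ) subroutine**

> 0. Do nothing unless Ĉ(t₀) ≤ h and the net slack is at least σ.
> 1. Return to o, serve the remaining requests of W in their order, and return to o.
> 2. Let x be the position of H_{t₀} at a uniformly random time in [0, h]. Draw z uniformly from [z₀, 2z₀], and let m = max{|x|, 3z₀}. The *approach* is the motion from o to x along a shortest path at constant speed in time m. Perform its first z units of time, then pause until the first time τ at which the slack is at most z or Ĉ(τ) > h.
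> 3. Let Φ(t) be m plus the length of a shortest path from x to o that leaves true penalty at most 3ηh unserved in Iₜ. Here the requests served by the end of Step 1 count as served. If Ĉ(τ) > h or Φ(τ) > Ĉ(τ) + δ, return to o and stop.
> 4. Otherwise *launch*: finish the approach. With D(t) = Φ(t) − Ĉ(τ) − 2(t − τ), choose
>    - s = τ + z₀ if D(τ + z₀) ≤ −z₀;
>    - otherwise s = τ + δ if D(τ + δ) ≤ 0;
>    - otherwise s = τ.
>
>    Follow the path that defines Φ(s).

We check that these instructions can be carried out, and record when they end.

*The trip along W.* If Step 2 of the phase applies, no sweep starts in [a, |W|), and earlier sweeps end by time 2a. All points of W are within 2a of o, so the trip ends by time |W|. Whenever Ĉ(a) ≤ h, the remaining requests of W need a tour of length at most 10a.

*Guess.* Until the pause begins, the slack is at least σ − 10a − 2z₀ > 2z₀. The slack has no downward jumps, so Ĉ(τ) − τ ≥ z, with equality if Ĉ(τ) ≤ h. Without a launch, the server is therefore home by time Ĉ(τ).

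After a launch it reaches x at time τ + m − z ≥ τ + z₀, so it can determine s. It is home at time

$$e=\tau-z+\Phi(s)=2s+D(s),\qquad\text{where } D(s)\le\delta \text{ and } s\le\tau+z_0\le\hat C(\tau).\tag{2}$$

Since the slack falls at rate at most 1, values of z with Ĉ(τ) ≤ h satisfy

$$|\tau(z)-\tau(z')|\ge|z-z'|.\tag{3}$$

*Go.* A launched route ends at a time e ≤ t₀ + σ + Ĉ(t₀) ≤ 2t₀ + 4σ.

Thus phase h directs the server only during [a, 3h], and different phases do not overlap. On a given instance, phases with h sufficiently small or sufficiently large cause no motion.

### 4.3 Analysis of Probe

Scale so that Ĉ(∞) = 1, and let F = H_∞. The requests F rejects have true penalty at most η. Let Z be the true cost of Probe, and put

$$w=\theta^2,\qquad G(s,t)=\min\{2(t-s),\;1-\hat C(t)\}\quad(s\le t\le1).$$

Note that G ≥ 0. In a phase with h ≥ 1/10, all working penalties equal the true ones after time t₀.

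**Lemma 3.** *Suppose π = p and s ≤ t ≤ 1. Suppose the unserved requests of Iₛ can be handled, by a closed tour and penalties, at cost λ. Then*

$$R\le\lambda+2(1-s)-G(s,t)+2\eta.$$

*Proof.* Among the requests released after s, give up those rejected by F or by Hₜ. This costs at most 2η. If none remains, the bound holds. Otherwise go directly to the first remaining request q on F, and follow F from there.

If r_q > t, both legs have length at most 1 − t. If r_q ≤ t, then Hₜ serves q after time s, so |l_q| ≤ Ĉ(t) − s, and the second leg has length at most 1 − s. □

**Lemma 4.** *Suppose that at a time t ≥ 1 − w the server is at o and π = p, and that only the basic rule acts afterwards. Then*

$$Z\le\max\{t,\,1+w\}+R(t)+2\eta.$$

*Proof.* If t ≥ 1, or if the server is at o at time 1, apply Lemma 1(a). Returns from abandoned sweeps end by time 1. So in the remaining case the server is at time 1 on a sweep that started at some s ∈ [t, 1] and will be completed. Lemma 1(a) and Lemma 3 give Z ≤ s + V(s) + 2(1 − s) + 2η. Finally, V(s) ≤ R(t) and 2 − s ≤ 1 + w. □

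We now bound the loss and the gain separately.

**Lemma 5.** 𝔼[(Z − 2)⁺] = O(θ³¹)/ln(1/η).

*Proof.* Apart from sweeps and launched routes, every trip ends by time 1. If no launched route ends after time 1, then Z ≤ 2 by Lemma 1(a) and (c).

A launched route ending at e > 1 requires 3h > 1 and h/4 ≤ t₀ ≤ 1 + 3σ. Hence h ∈ [1/3, 5]. At most one phase has such a scale, and one exists with probability ln 15/ln(1/η). Condition on its scale and on all earlier phases. For such a route, π = p and Z ≤ e + R(e).

1. *Go.* The route leaves penalty at most η in I_{t₀}. If t₀ > 1, then R(e) ≤ 2η. If t₀ ≤ 1, Lemma 3 applies. In both cases Z ≤ 2 + O(σ).

   If t₀ ≤ 1 − 7σ, Lemma 3 gives more precisely

   $$Z\le 2+4\sigma-G(t_0,t_0+2\sigma)+3\eta.$$

   This exceeds 2 + 3η only if Ĉ(t₀ + 2σ) > 1 − 4σ. But Ĉ(t₀) ≤ t₀ + 3σ ≤ 1 − 4σ. So t₀ must lie within 2σ before the first time Ĉ exceeds 1 − 4σ.

   Including the interval (1 − 7σ, 1 + 3σ], the bad values of t₀ have measure O(σ). The expected loss is O(σ² + η) = O(θ⁶).

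2. *Guess(δ).* By (2) and Lemma 3, for every t ∈ [s, 1],

   $$Z\le 2+D(s)-G(s,t)+O(\eta).$$

   The loss is therefore at most δ + O(η). It is O(η) unless s = τ, D(τ + δ) > 0 and Ĉ(τ + δ) > 1 − δ. Assume these three conditions hold.

   If Ĉ(τ) ≤ 1 − δ, then τ lies within δ before the first time Ĉ exceeds 1 − δ. Otherwise

   $$\Phi(\tau)\le1+\delta<\hat C(\tau)+2\delta<\Phi(\tau+\delta),$$

   so τ lies within δ before the first time the nondecreasing function Φ exceeds 1 + δ.

   Given t₀ and x, neither crossing time depends on z. By (3), the bad values of z have probability at most 2δ/z₀. The expected loss is O(δ²/z₀ + η), which is O(θ¹⁷) for δ₁ and O(θ³¹) for δ₂.

Weighting by the probabilities of the options gives O(θ²⁶·θ⁶ + θ¹⁴·θ¹⁷ + θ³¹) = O(θ³¹). □

**Lemma 6.** 𝔼[(2 − Z)⁺] = Ω(θ³⁰)/ln(1/η).

*Proof.* With probability ln 2/ln(1/η), some phase has h ∈ [1, 2]. Condition on its scale and on all earlier phases. We show that the conditional expected gain is Ω(θ³⁰). Note that Ĉ ≤ h always, and that t₀ has density at least 2/3 on [1/2, 1].

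The *reference run* performs Step 2 of this phase and then only the basic rule. Under Go or Guess, the actual run agrees with it up to time t₀. There are three cases.

**Case 1: |W| ≥ 1 − w.** We use Skip.

First we show that H_b and F stay within 4w of o. If a closed tour reaches distance ξ, shortcutting it to requests within distance ξ′ ≤ ξ saves at least 2ξ − 4ξ′. Applied to Hₐ and W, this shows that Hₐ stays within 2a + w/2 ≤ w of o. Moreover, Hₐ pays inflated penalty at most w. So the requests of Iₐ beyond distance w have inflated penalty at most w.

Suppose H_b or F reaches a distance ξ ≥ w. Shortcut it to its requests in Iₐ within distance w, and run the result from time a. This gives

$$1-w\le\hat C(a)\le a+1-(2\xi-4w)+w,$$

so ξ ≤ 4w.

No sweep starts in [a, 1 − w), so the server is at o at time b. Split the requests served by H_b into S, L and N, according to whether F serves them by time b, later or never. Then p(N) ≤ η.

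With probability at least 1/k, the server picks the tour promised by Lemma 2 for Δ = 4w. Its length is at most

$$\hat C(b)-\tfrac52\theta(1-w)+8w\le\hat C(b)-b,$$

so the server follows it.

To bound the residual cost, go directly to the position of F at time b and follow F, adding two copies of the edges from Lemma 2(ii). Give up the exceptional set of that lemma and the requests rejected by H_b or F. This gives

$$R\le 4w+(1-b)+O(\theta^2)+\zeta+2\eta\le1-\theta+O(\theta^2).$$

With probability at least 1/6 we have t₀ ≤ 3/4. Apply Lemma 4 at the later of 1 − w and the end of the tour. It gives Z ≤ 2 − θ + O(θ²). The expected gain is Ω(θ²).

In the other two cases |W| < 1 − w, so Step 2 ends before time 1 − w.

**Case 2: |W| < 1 − w, and the reference run has net slack at least 2σ at some time in [1 − w, 1 − w/2].** We use Guess.

The net slack falls at rate at most 2. So there is an interval of length σ/2 = Ω(θ³) of times t₀ ∈ [1 − w, 1] at which Guess is carried out. Fix such a t₀. The time τ then depends on z, but not on x or δ.

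Let t₁ be the first time at which Ĉ exceeds 1 − δ₁/2. By (3), with probability at least 1/2 over z, one of the following holds:

- **2a.** τ ≥ t₁. Put δ = δ₁, F′ = F and t′ = τ + z₀.
- **2b.** τ < t₁ − 2δ₁. Put δ = δ₂, F′ = H_τ and t′ = τ.

In both situations the makespan T′ of F′ is at most Ĉ(τ) + δ/2. We claim that, with probability at least δ/(8h) over x,

$$\Phi(t')\le\hat C(\tau)+\delta.\tag{4}$$

Give up the requests rejected by Hₐ, H_{t₀} or F′. Their penalty is at most 3η ≤ 3ηh. Let u be the first request of I_{t′} on F′ that is neither given up nor served by the end of Step 1 of Guess. Let t_u be the time at which F′ serves it. Then t_u > a. Otherwise r_u ≤ a and |l_u| ≤ a, so u would lie on W and be served already.

If r_u ≤ t₀, then H_{t₀} visits l_u. With probability at least δ/(8h) we have d(x, l_u) ≤ δ/8. Since t_u > a > 3z₀, this gives m ≤ t_u + δ/8. Going from x to l_u and following F′ shows that Φ(t′) ≤ T′ + δ/4, which implies (4).

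If r_u > t₀, or if u does not exist, the remaining requests need a closed tour of length at most 2w. With probability at least δ/(8h) we have |x| ≤ δ/8. Then Φ(t′) ≤ 3z₀ + δ/8 + 2w ≤ Ĉ(τ). This proves the claim.

Suppose the option is Guess(δ) and (4) holds. Then the server launches. Lemma 3 gives R(e) ≤ 2w + O(η), so Lemma 4 and (2) yield, for every t ∈ [s, 1],

$$Z\le\max\{2+D(s)-G(s,t),\;1+3w\}+O(\eta).$$

In situation 2a we have D(τ + z₀) ≤ δ₁ − 2z₀ ≤ −z₀, so the gain is Ω(θ³).

In situation 2b, either D(s) ≤ −z₀, or s ≤ τ + δ₂ and D(s) ≤ δ₂. In the latter event, τ + 2δ₁ < t₁ gives G(s, τ + 2δ₁) ≥ δ₁/2. Either way the gain is Ω(θ¹⁰).

Multiplying the gain by the probabilities of the option and of x gives Ω(θ³·θ¹⁴·θ¹⁰) in 2a and Ω(θ¹⁰·θ¹⁷) in 2b. Both are Ω(θ²⁷). Integrating over z and t₀ gives Ω(θ³⁰).

**Case 3: |W| < 1 − w, and the reference run has net slack below 2σ throughout [1 − w, 1 − w/2].** We use Go.

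A server at y that is returning from an abandoned sweep has net slack at least 2|y|. This holds when the sweep is abandoned, and the net slack does not fall during the return. So, throughout the stated interval,

$$\text{a reference server that is not on a sweep has } |y|<\sigma \text{ and slack}<3\sigma.\tag{5}$$

Let t₀ ∈ [1 − w, 1 − 3w/4]. Define s and e as follows.

- **3a.** A sweep is in progress at t₀. Let s and e be its start and end. Then t₀ ≤ e ≤ 2s, and it leaves working penalty at most V(s) ≤ 1 in Iₛ.
- **3b.** No sweep is in progress and the slack is at least −3σ. By (5), Go launches. Let s = t₀, and let e be the end of the route. It leaves true penalty at most η in Iₛ.
- **3c.** No sweep is in progress and the slack is below −3σ. Then the server is at o and the sweep is not useful. Let s = e = t₀. The unserved requests of Iₛ have working penalty at most t₀ + V(t₀) ≤ 2.

In all three situations, (1 − w)/2 ≤ s ≤ t₀ and t₀ ≤ e ≤ 2s + 4σ.

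Moreover, Lemma 3 applies at time e with λ = O(η). This is immediate in 3b. In 3a and 3c, the working penalties mentioned are those before Step 3 of this phase. Requests whose penalty was still inflated thus contribute true penalty at most 2η. Requests whose penalty was lowered by earlier phases lie in a set Iₜ with Ĉ(t) ≤ 10ηh, and Hₜ handles them at cost at most 10ηh.

Let t* = s + (1 − s)/5. Then t* − s ≥ 3w/20 ≥ σ and t* ≤ 1 − 3w/5. We claim that the slack at t* is at most 3(t* − s).

If t* ≤ t₀, we are in 3a, and the claim holds because the sweep was not abandoned. If t* > t₀, consider the reference server at time t*. Either it is on a sweep that started at or after s and has not been abandoned, or (5) applies. Both give the claim.

Hence Ĉ(t*) ≤ 1 − (1 − s)/5 and G(s, t*) ≥ (1 − s)/5. Lemma 3 gives R(e) ≤ 9(1 − s)/5 + O(η), and Lemma 4 gives

$$Z\le\max\{2-(1-s)/5+4\sigma,\;1.9+2w\}+O(\eta)\le2-w/10.$$

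The expected gain is Ω(θ²⁶·w·w) = Ω(θ³⁰). □

For θ small enough, the gain of Lemma 6 dominates the loss of Lemma 5. This proves the following.

**Theorem 2.** *On every instance, Probe has expected cost at most (2 − g)·Ĉ(∞), where g = Ω(θ³⁰/ln(1/η)).*

### 4.4 Combining the Two Algorithms

**Theorem 3.** *There is an absolute constant ε > 0 such that, on every geodesic metric space, the online TSP with Flexible Service has a randomized (2 − ε)-competitive algorithm against an oblivious adversary. No bound on its running time is claimed.*

*Proof.* Fix θ so small that Theorem 2 holds with g ≥ 4η. Let κ = η² and α = ηκ²/100. Run Probe with probability α and Early otherwise. Let an optimal solution have makespan T and penalty P.

1. Suppose P < κ·OPT. Then Ĉ(∞) ≤ T + P/η ≤ (1 + η)·OPT. So Probe has ratio at most (2 − g)(1 + η) ≤ 2 − g/2, while Early has ratio at most 2. The combined ratio is at most 2 − αg/2.
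2. Suppose P ≥ κ·OPT. Since Ĉ(∞) ≤ OPT/η, Probe has ratio at most 2/η. By Theorem 1, the combined ratio is at most 2 − κ²/24 + 2α/η ≤ 2 − κ²/50.

Take ε = min{αg/2, κ²/50}. □

## 5 Two Deterministic Extensions

### 5.1 A 2-Competitive Algorithm with a Quota

In the prize-collecting problem of [4], each request also has a nonnegative weight. The served weight must reach a quota known in advance, and we assume that the instance is feasible.

Restrict the tours defining V and R to those that complete the quota, with V = ∞ if there is none. Put K = ∞ until the quota is met.

**Algorithm Sweep**

> At the origin at time t, start a sweep if it is useful and V(t) ≤ t. Complete every sweep.

**Theorem 4.** *With exact solutions of the subproblems, Sweep is 2-competitive for the online prize-collecting TSP with a known quota. This is optimal among deterministic algorithms.*

*Proof.* Scale so that OPT = 1. Lemma 1 remains valid for sweeps, because F meets the quota and so does the server after any sweep. For t ≥ 1, the condition V(t) ≤ t always holds.

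If the server is at o at time 1, Lemma 1(a) gives cost at most 2. Otherwise apply Lemma 1(c) to the sweep in progress, and then Lemma 1(a). The lower bound is in [4, 10]. □

### 5.2 A Polynomial-Time Algorithm

We return to the problem without quota. The *prize-collecting stroll* problem asks for a path between two given, possibly coincident, points that minimizes its length plus the penalties of the points it misses. It has no release dates. Suppose it has a polynomial-time ρ-approximation.

Let Ṽ(t) be the least length plus remaining penalty in Iₜ among the following candidates:

1. a ρ-approximate closed tour for all unserved requests of Iₜ;
2. if the previous tour started at time s, one candidate for each q ∈ Iₜ∖Iₛ: go directly to l_q, then follow a ρ-approximate stroll from l_q to o for Iₜ∖Iₛ.

**Algorithm ApproxSweep**

> At the origin at time t, follow the best candidate to its end if Ṽ(t) ≤ ρt and t + Ṽ(t) < K(t).

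**Theorem 5.** *Given access to distances and a polynomial-time ρ-approximation for prize-collecting stroll, ApproxSweep runs in polynomial time and is (1 + ρ)-competitive for the online TSP with Flexible Service.*

*Proof.* Every tour serves a new request, and the candidates change only at release dates and returns. This gives the running time.

Let F be optimal, with T + P = 1. The projected cost never increases. For t ≥ 1, the first candidate gives Ṽ(t) + p(>t) ≤ ρ ≤ ρt. Hence a server at o at a time t ≥ 1 pays at most t + Ṽ(t) + p(>t). For t = 1 this is at most 1 + ρ.

Otherwise the server is on a tour from s ≤ 1 to e > 1. Let λ be the penalty it leaves in Iₛ, so that e + λ = s + Ṽ(s) ≤ (1 + ρ)s.

If F serves nothing released after s, the projected cost is s + Ṽ(s) + p(>s) ≤ 1 + ρ. Otherwise let q be the first request on F released after s. Its candidate gives

$$\tilde V(e)+p(>e)\le\lambda+(T-s)+\rho(T-s+P).$$

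The cost is therefore at most (1 + ρ)T + ρP ≤ 1 + ρ. □

Blauth, Klein and Nägele [7] give a polynomial-time 1.6662-approximation for prize-collecting stroll, so Theorem 5 yields the ratio 2.6662. A recent preprint of Alimi [1, Corollary C.2], using a reduction of Li [13], obtains ρ < 3/2. With that algorithm the ratio is below 5/2.

## 6 Conclusions

The ratio 2 for the online TSP with Flexible Service is a barrier for deterministic algorithms only. Our proof settles this qualitatively, but its ε is far too small to matter in practice. The optimal randomized ratio remains open, and a substantial improvement over 2 will probably need a different approach.

## References

[1] M. Alimi. Prize-collecting TSP below 3/2. arXiv:2612.37730, 2026.

[2] A. Archer, M. Bateni, M. Hajiaghayi, H. Karloff. Improved approximation algorithms for prize-collecting Steiner tree and TSP. *SIAM Journal on Computing* 40, 2011.

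[3] N. Ascheuer, S. Krumke, J. Rambau. Online dial-a-ride problems: minimizing the completion time. *STACS*, 2000.

[4] G. Ausiello, V. Bonifaci, L. Laura. The online prize-collecting traveling salesman problem. *Information Processing Letters* 107, 2008.

[5] G. Ausiello, E. Feuerstein, S. Leonardi, L. Stougie, M. Talamo. Algorithms for the on-line travelling salesman. *Algorithmica* 29, 2001.

[6] C. Bird. On cost allocation for a spanning tree: a game theoretic approach. *Networks* 6, 1976.

[7] J. Blauth, N. Klein, M. Nägele. A better-than-1.6-approximation for prize-collecting TSP. *IPCO*, 2024. arXiv:2308.06254.

[8] P.-C. Chen, E. Demaine, C.-S. Liao, H.-T. Wei. Waiting is not easy but worth it: the online TSP on the line revisited. arXiv:1907.00317, 2019.

[9] M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing* 24, 1995.

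[10] P. Jaillet, X. Lu. Online traveling salesman problems with service flexibility. *Networks* 58, 2011.

[11] P. Jaillet, X. Lu. Online traveling salesman problems with rejection options. *Networks* 64, 84–95, 2014.

[12] S. Krumke, W. de Paepe, D. Poensgen, L. Stougie. News from the online traveling repairman. *Theoretical Computer Science* 295, 2003.

[13] H. Li. Reducing prize-collecting stroll and related routing problems to prize-collecting TSP. arXiv:2606.18157, 2026.
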